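# Secure Degrees of Freedom of the Gaussian Multiple Access-Wiretap Channel with an Arbitrary Backhaul Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidential communication over a backhaul network of arbitrary topology, whose single-antenna relays reach a single-antenna destination through a Gaussian fast-fading multiple access channel. An eavesdropper observes this last hop only. The backhaul consists of noiseless links and may contain cycles, and every node may have its own message and its own randomness. We determine the secure degrees of freedom region in two cases: (i) the eavesdropper has one antenna and all channel state information (CSI) is known, and (ii) the eavesdropper has any number of antennas and only the legitimate CSI is known. In both cases, a tuple is achievable if and only if the nodes can be assigned rates of noise injection that satisfy explicit cut conditions. The results extend to Gaussian backhaul networks that the eavesdropper does not hear, for almost all backhaul gains.

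For the converse part, we extract noise injection rates from an arbitrary code. For the achievability part, we combine a generic linear network code with real interference alignment, and show by an algebraic argument that the cut conditions are the only obstruction to alignment.

## I. Introduction

The secrecy capacity of the point-to-point wiretap channel was found by Wyner [1] and by Csiszár and Körner [2]. With several transmitters the problem is much harder, because a transmitter can help by jamming [3], and attention has turned to the secure degrees of freedom (d.o.f.). Xie and Ulukus found the sum secure d.o.f. [4] and the secure d.o.f. region [5] of the Gaussian multiple access-wiretap channel. The case with no eavesdropper's CSI was solved in [6], and multiple antennas were considered in [7]. In these one-hop networks, the channel inputs are independent.

Lee, Zhao, and Khisti [8] began the study of the secure d.o.f. of multi-hop networks. In their diamond-wiretap channel, a source feeds the relays over orthogonal links, which can carry messages, common noise, or functions of both. They solved the two-relay case. For $M$ relays with equal links, they solved the case with no eavesdropper's CSI and gave bounds for full CSI. Lee and Khisti later treated wiretapped source-relay links [9] and rate-limited relay cooperation [10], both with no eavesdropper's CSI. These results concern one source that is adjacent to all relays, and they rest on schemes designed for that topology.

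They leave open what happens in a general network. There, noise can originate at any node, be mixed with messages along the way, and cancel only over the air. It is not evident that a tractable answer exists. For example, secure network coding with randomness at all nodes and one tapped link of unknown location is at least as hard as multiple-unicast network coding [11].

In this paper, we show that the problem has a max-flow min-cut answer for every backhaul topology, provided that only the last hop is wiretapped and that the relays and the destination have one antenna each. The secure d.o.f. region is described by linear cut conditions with one auxiliary variable per node, the rate at which that node injects noise. We prove this for a single-antenna eavesdropper with known CSI, and for an eavesdropper with any number of antennas and unknown fast-fading CSI. For a single-antenna eavesdropper the two descriptions differ in one constraint: without its CSI, the total noise rate must equal one.

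For the converse part, we extend the trade-off in [8] between the message rate and the individual randomness of a relay to all cuts of a network at once. With no eavesdropper's CSI, we also refine the aligned image sets argument of Davoodi and Jafar [12] so that it identifies a part of the inputs that the eavesdropper learns. For the achievability part, the corner points are not known in advance, so time-sharing among a few schemes is not available. Instead, we prescribe generic subspaces to be invisible at the two receivers and solve for the relay coefficients. The main difficulty is to show that these requirements force no further cancellation.

Section II gives the model and Section III states the results. The converse and achievability parts are proved in Sections IV and V. Section VI treats a wireless backhaul, and Section VII concludes.

## II. System Model

The backhaul is a finite directed graph $(\mathcal V,\mathcal E)$, possibly with cycles. Link $e$ is noiseless and has capacity $C_e$. The nodes in $\mathcal T=[1:M]\subseteq\mathcal V$ are called relays. At time $t$, the destination and a $K$-antenna eavesdropper observe

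$$Y(t)=\mathbf h(t)X(t)+N_1(t),\qquad Z(t)=\mathbf G(t)X(t)+N_2(t),\tag{1}$$

where $X(t)\in\mathbb R^M$ collects the relay inputs, $\mathbf h(t)\in\mathbb R^{1\times M}$, and $\mathbf G(t)\in\mathbb R^{K\times M}$. All noise components are independent standard Gaussian variables.

The pairs $(\mathbf h(t),\mathbf G(t))$ are i.i.d. over time and have a joint density. The magnitudes of their entries are bounded away from zero and infinity, and the conditional density of $\mathbf G$ given $\mathbf h$ is bounded. The eavesdropper knows all coefficients. In the case with *full CSI*, the relays and the destination know $(\mathbf h,\mathbf G)$ causally. In the case with *no eavesdropper's CSI*, they know only $\mathbf h$.

In a code of length $n$, node $v$ has a uniform message $W_v$ of rate $R_v\ge0$ and private randomness $\Theta_v$. These variables are independent of each other and of the channel. The nodes first exchange finitely many packets on a fixed schedule. Each packet is a function of what its sender knows, and link $e$ carries at most $nC_e$ bits in total. Each relay $k$ then forms its inputs from what it knows, subject to $\frac1n\sum_t\mathbb E X_k(t)^2\le P$.

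A rate tuple is achievable if, along a sequence of codes, the destination decodes $W=(W_v)_{v\in\mathcal V}$ with vanishing error probability and $\frac1nI(W;Z^n|\mathbf h^n,\mathbf G^n)\to0$. We assume that $C_e/(\frac12\log P)\to\alpha_e$ as $P\to\infty$. The secure d.o.f. region is the closure of the set of tuples $d$ with $d_v=\lim R_v/(\frac12\log P)$ for achievable rates.

For a vector $\rho$ indexed by nodes, we write $\rho(A)=\sum_{v\in A}\rho_v$. We put $d_\Sigma=d(\mathcal V)$. The symbol $\alpha(A)$ denotes the sum of $\alpha_e$ over the links that leave $A$.

## III. Main Results

The next two theorems give the secure d.o.f. region for every backhaul.

**Theorem 1.** *With full CSI and $K=1$, a tuple $d\ge0$ lies in the secure d.o.f. region if and only if $d_\Sigma\le1$ and there is $\rho\in\mathbb R_{\ge0}^{\mathcal V}$ such that, for all $A\subseteq\mathcal V$,*

$$d(A)+\rho(A)\le\alpha(A)\qquad\text{if }A\cap\mathcal T=\emptyset,\tag{2}$$

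$$d_\Sigma+\rho(A)\le\alpha(A)+1\qquad\text{if }|A\cap\mathcal T|=1,\tag{3}$$

$$d(A)+\rho(A)\le\alpha(A)+\rho(\mathcal V)\qquad\text{if }|A\cap\mathcal T|=1.\tag{4}$$

*The same holds for almost every choice of constant gains $(\mathbf h,\mathbf G)$.*

**Theorem 2.** *With no eavesdropper's CSI and $K<M$, a tuple $d\ge0$ lies in the secure d.o.f. region if and only if $d_\Sigma\le1$ and there is $\rho\in\mathbb R_{\ge0}^{\mathcal V}$ satisfying (2) and*

$$\rho(\mathcal V)=K,\qquad d_\Sigma+\rho(A)\le\alpha(A)+|A\cap\mathcal T|\quad\text{if }A\cap\mathcal T\ne\emptyset.\tag{5}$$

*For $K\ge M$, the region is $\{0\}$.*

Here $\rho_v$ is the d.o.f. of the noise injected at node $v$. Condition (2) says that messages and noise must reach the relays. The other conditions reflect the fact that information confined to one relay cannot be cancelled over the air. By (3), noise so confined must fit beside the messages at the destination. By (4), everything so confined must be covered by the total noise at the eavesdropper. Each family of inequalities can be tested by at most $M$ minimum-cut computations.

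For $K=1$ and $\rho(\mathcal V)=1$, condition (3) implies (4), and the inequalities in (5) with $|A\cap\mathcal T|\ge2$ hold trivially. Hence, for $M\ge2$, the only effect of not knowing the eavesdropper's CSI is the added constraint $\rho(\mathcal V)=1$.

If $\mathcal V=\mathcal T$ and there are no links, Theorem 1 gives $d_k\le(M-1)(1-d_\Sigma)$, which is the region of [5]. The noise rates can also be eliminated for the diamond channel with conferencing relays, a model proposed in [8].

**Corollary 1.** *Let $\mathcal V=\{0\}\cup\mathcal T$, where node $0$ has the only message and no incoming link. Let its links to the relays have d.o.f. $\alpha_1\ge\dots\ge\alpha_M$, and let the relays be joined by arbitrary directed links of total d.o.f. $\beta$. With full CSI and $K=1$, the secure d.o.f. is*

$$\min\Big\{1,\ \sum_{k}\alpha_k,\ \frac{M-1+\beta+\sum_{k\ge2}\alpha_k}{M}\Big\}.\tag{6}$$

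*With no eavesdropper's CSI and $K<M$, it is*

$$\min\Big\{1,\ \sum_k\alpha_k,\ \min_{\mathcal P}\frac{M-K+\sum_{A\in\mathcal P}\alpha(A)}{|\mathcal P|}\Big\},\tag{7}$$

*where $\mathcal P$ ranges over the partitions of $\mathcal V$.*

*Proof.* Write $d=d_0\le1$, and let $\beta_k=\alpha(\{k\})$. In Theorem 1, it is optimal to take $\rho_0=0$ and $\rho_k=1-d+\beta_k$. What remains is $d\le\sum_k\alpha_k$ and $d\le\beta_k+\sum_{j\ne k}(\alpha_j+\rho_j)$ for each relay $k$. This gives (6).

In Theorem 2, the inequalities read $\rho(A)\le\varphi(A)=\alpha(A)+|A\cap\mathcal T|-d$ for all nonempty $A$. Taking $A=\{0\}$, and summing over a partition, shows that (7) is an upper bound. Conversely, let $d$ equal (7). Then $\varphi\ge0$, and we can choose $\rho\ge0$ maximizing $\rho(\mathcal V)$ under these inequalities. Every node lies in a tight set. Since $\alpha$ is submodular, the union of two intersecting tight sets is tight. The maximal tight sets therefore form a partition $\mathcal P$, and $\rho(\mathcal V)=\sum_{A\in\mathcal P}\varphi(A)\ge K$. Scaling $\rho$ down finishes the proof. ∎

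For $\beta=0$ and $K=1$, the corollary recovers the exact results of [8] and shows that its $M$-relay upper bound is tight. For $K=M-1$, the value of (7) is one exactly when $\sum_{A\in\mathcal P}\alpha(A)\ge|\mathcal P|-1$ for all $\mathcal P$. This is the Tutte–Nash-Williams condition for fractionally packing one spanning tree [13].

**Remark 1.** Noise may have to originate in the interior of the network. Let a source feed a node $v$, which feeds two relays, with all three links of d.o.f. one. With $K=1$ and no eavesdropper's CSI, the choice $\rho_v=1$ achieves $d=1$. If $v$ has no randomness, the converse proof gives $\rho_v=0$. Each of the other three noise rates is at most $1-d$, so $d\le2/3$.

**Remark 2.** The converse parts hold even if all nodes know the available CSI noncausally. The schemes use no CSI in the backhaul and only the current CSI at the relays. They achieve strong secrecy, that is, $I(W;Z^n|\mathbf h^n,\mathbf G^n)\to0$.

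## IV. Converse

All information quantities in this section are conditioned on $(\mathbf h^n,\mathbf G^n)$, and we drop the superscript $n$ from the signals. Let $b=\lceil\frac12\log P\rceil$. We write $a\preceq a'$ if
$$\limsup_{P\to\infty}\limsup_{n\to\infty}\frac{a-a'}{nb}\le0.$$
Constants in $O(\cdot)$ depend on neither $n$ nor $P$.

We first pass to bounded integer inputs, as in [6], [12]. Write $\lfloor X_k(t)\rfloor=2^b\Omega_k(t)+\bar X_k(t)$ with $\bar X_k(t)\in[0:2^b-1]$, and put
$$\bar Y(t)=\lfloor\mathbf h(t)\bar X(t)\rfloor,\qquad \bar Z(t)=\lfloor\mathbf G(t)\bar X(t)\rfloor.$$
A collection of $O(n)$ integer variables with total expected magnitude $O(n)$ has entropy $O(n)$. The power constraint thus gives $H(\Omega)=O(n)$. After the contribution of $\Omega$ is subtracted, $Y$ and $Z$ differ from $\bar Y$ and $\bar Z$ by bounded terms and the channel noise. Hence $H(\bar Z|Z,\Omega)=O(n)$, and the Gaussian maximum entropy bound gives $I(W;Y|\bar Y,\Omega)=O(n)$. Fano's inequality and the secrecy constraint now yield

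$$H(W|\bar Y)\preceq0,\qquad I(W;\bar Z)\preceq0.\tag{8}$$

Since $H(\bar Y)\preceq nb$, we have $d_\Sigma\le1$.

For $A\subseteq\mathcal V$, let $\bar X_A$ denote the inputs of the relays in $A$. Throughout, $B=\mathcal V\setminus A$. The first lemma assigns noise rates to the nodes in a way that is valid for all cuts simultaneously.

**Lemma 1.** *For every code there are numbers $r_v\ge0$ with $r(\mathcal V)=H(\bar X|W)$ such that, for all $A\subseteq\mathcal V$,*

$$r(A)\preceq nb\,\alpha(A)+H(\bar X_A|\bar X_B,W),\tag{9}$$

$$H(\bar X_B)\preceq nb\,\alpha(A)+nR(B)+r(B).\tag{10}$$

*Proof.* Order the nodes and set $r_v=I(\Theta_v;\bar X|W,\Theta_{<v})$. Since $\bar X$ is a function of $(W,\Theta)$ and the CSI, these numbers sum to $H(\bar X|W)$. By independence, $r_v=I(\Theta_v;\bar X,W,\Theta_{<v})$. The chain rule therefore gives
$$I(\Theta_B;\bar X|W_B)\le I(\Theta_B;\bar X|W)\le r(B).$$
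By induction along the schedule, everything known in $B$ is determined by $W_B$, $\Theta_B$, the CSI, and the packets that leave $A$. Thus

$$H(\bar X_B|W_B,\Theta_B)\preceq nb\,\alpha(A).\tag{11}$$

Adding $I(W_B,\Theta_B;\bar X_B)\le nR(B)+r(B)$ proves (10). In the same way, $H(\bar X_B|W)\preceq nb\,\alpha(A)+r(B)$. Substituting this in $r(\mathcal V)=H(\bar X_B|W)+H(\bar X_A|\bar X_B,W)$ proves (9). ∎

We have $0\le r_v\le Mnb$. For each $P$, take $n$ sufficiently large, and pass to a sequence $P\to\infty$ along which the finitely many quantities used below converge after division by $nb$. Each relation $\preceq$ then becomes an inequality between the limits.

### A. Proof for the converse part of Theorem 1

Let $\rho_v=\lim r_v/(nb)$. If $A$ contains no relay, then $\bar X_B=\bar X$, and (8) gives $nR(\mathcal V)+r(\mathcal V)\preceq H(\bar X)$. Together with (10), this proves (2). This step holds for every $K$ and in both CSI cases.

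Now let $A\cap\mathcal T=\{k\}$. The gains are bounded away from zero. Hence, given $\bar X_B$ and either $\bar Y$ or $\bar Z$, each $\bar X_k(t)$ has $O(1)$ possible values. From (8), we obtain
$$H(\bar X_k|\bar X_B,W)\preceq H(\bar Y|W)\preceq nb-nR(\mathcal V),$$
$$nR(\mathcal V)\preceq H(W|\bar Z)\preceq H(\bar X|\bar Z)\preceq H(\bar X_B).$$
These are versions of the helper and secrecy penalty lemmas of [4] for dependent inputs. The first line and (9) prove (3). The second line and (10) prove (4). The argument also applies to any constant nonzero gains. ∎

### B. Proof for the converse part of Theorem 2

A code need not fill the eavesdropper's signal space, so $r(\mathcal V)$ may be smaller than $Knb$. We show that any such deficit leaves enough unused room at the relays to make it up.

For $\ell\in[0:b]^n$, let $|\ell|=\sum_t\ell_t$ and
$$\Pi_k=\big(\lfloor\bar X_k(t)/2^{\ell_t}\rfloor\big)_{t=1}^n,\qquad\Pi=(\ell,\Pi_1,\dots,\Pi_M).$$
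Thus $\Pi$ reveals the input digits above level $\ell_t$ at each time $t$. Because $\mathbf G$ has bounded support and bounded conditional density, there is a constant $c\ge1$ with

$$\Pr\big(\|\mathbf Gx\|_\infty\le1\,\big|\,\mathbf h\big)\le c\min\{1,\|x\|_\infty^{-K}\},\qquad x\in\mathbb R^M.\tag{12}$$

The next lemma begins with the collision estimate of [12]. Its optimization over scales is similar to that in the projection theorems of [14].

**Lemma 2.** *With no eavesdropper's CSI, one can choose $\ell$ as a function of $(\bar X,\mathbf h^n)$ so that, with $\lambda=\mathbb E|\ell|$,*

$$H(\Pi)+K\lambda\le H(\bar Z)+O(n\log b).\tag{13}$$

*Proof.* Fix $\mathbf h^n$, and let $\mu$ be the law of $\bar X$. Under this conditioning, the matrices $\mathbf G(t)$ are independent of each other and of $\bar X$. Let
$$\mu_\ell(x)=\mu\{x':\|x(t)-x'(t)\|_\infty<2^{\ell_t}\text{ for all }t\},$$
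and let $\ell(x)$ maximize $2^{-K|\ell|}\mu_\ell(x)$.

For a pair $x,x'$, take the smallest $\ell$ for which the strict inequalities above hold. By (12), the two inputs produce the same $\bar Z$ with probability at most $(2^Kc)^n2^{-K|\ell|}$. There are $(b+1)^n$ values of $\ell$. Jensen's inequality, applied to the average over $\mathbf G^n$, gives
$$
\begin{aligned}
H(\bar Z)&\ge-\mathbb E\log\Big((2^Kc)^n\sum_\ell2^{-K|\ell|}\mu_\ell(\bar X)\Big)\\
&\ge K\,\mathbb E|\ell(\bar X)|-\mathbb E\log\mu_{\ell(\bar X)}(\bar X)-O(n\log b).
\end{aligned}
$$

A value of $\Pi$ consists of $\ell$ and a dyadic box in $\mathbb Z^{Mn}$. Give it the weight $(b+1)^{-n}3^{-Mn}\mu(\Lambda)$, where $\Lambda$ is the union of that box and its neighbors. These weights sum to at most one, and $\mu(\Lambda)\ge\mu_\ell(x)$ for every $x$ in the box. Gibbs' inequality yields
$$H(\Pi)\le-\mathbb E\log\mu_{\ell(\bar X)}(\bar X)+O(n\log b).$$
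Combining the two bounds and averaging over $\mathbf h^n$ proves (13). ∎

Given $\Pi$, each input at time $t$ lies in an interval of $2^{\ell_t}$ integers. Hence
$$H(\bar X_k|\Pi)\le\lambda,\qquad H(\bar Y|\Pi)\preceq\lambda,\qquad H(\bar Z|\Pi)\preceq K\lambda.$$
By (13), $H(\Pi|\bar Z)=H(\Pi)+H(\bar Z|\Pi)-H(\bar Z)\preceq0$. In other words, the eavesdropper essentially learns $\Pi$. It follows from (8) that $I(W;\Pi)\preceq0$, and so
$$H(\bar Y|W,\Pi)=H(\bar Y|\Pi)-I(W;\bar Y|\Pi)\preceq\lambda-nR(\mathcal V).$$

For each relay, let $p_k=H(\Pi_k|\ell,\Pi_1,\dots,\Pi_{k-1})$, and put $p_v=0$ for the other nodes. Then $p_k\le nb-\lambda$ and $p(\mathcal V)\le H(\Pi)$. Since $H(\ell)\preceq0$, we also have $H(\Pi|\bar X_B)\preceq p(A)$. If $A$ contains $j\ge1$ relays, then

$$
\begin{aligned}
H(\bar X_A|\bar X_B,W)&\le H(\Pi|\bar X_B)+H(\bar Y|W,\Pi)+H(\bar X_A|\bar X_B,\bar Y,\Pi)\\
&\preceq p(A)+j\lambda-nR(\mathcal V).
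\end{aligned}\tag{14}
$$

Here we used that $\bar Y$, $\bar X_B$, and $j-1$ of the inputs in $A$ determine the last input up to $O(n)$ bits. On the other hand, (8) and (13) give

$$p(\mathcal V)+K\lambda\preceq H(\bar Z)\preceq H(\bar Z|W)\le r(\mathcal V).\tag{15}$$

Taking $A=\mathcal V$ in (14) and using (15), we obtain $nR(\mathcal V)\preceq(M-K)\lambda$. This settles the case $K\ge M$.

For $K<M$, define $r'_k=r_k+nb-\lambda-p_k\ge0$ for the relays and $r'_v=r_v$ for the other nodes. Let $\rho_v=\lim r'_v/(nb)$. Condition (2) still holds, because it involves no relay. By (9) and (14),
$$r'(A)+nR(\mathcal V)\preceq nb\,(\alpha(A)+j),$$
which is the inequality in (5). By (15),
$$r'(\mathcal V)\succeq K\lambda+M(nb-\lambda)\ge Knb.$$
Thus $\rho(\mathcal V)\ge K$. Scaling $\rho$ down to total $K$ preserves all the inequalities. ∎

## V. Achievability

We first outline the scheme. Every node injects integer message and noise symbols, and the backhaul mixes them by a generic linear code. Each relay sends a real linear combination of the integers it holds. The coefficients make a subspace $\mathcal H$ of the noise invisible at the destination, which decodes the rest by real interference alignment [15]. With full CSI, a second subspace $\mathcal G$, nearly complementary to the noise, is made invisible at the eavesdropper. Noise alignment [4], and the noise-beamforming and computation for jamming of [8], are particular ways of meeting the first requirement.

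We need three lemmas based on known techniques. In an *integer network*, each node $u$ emits an integer vector $\xi_u$ in every round, and node $v$ receives $\sum_uF_{vu}\xi_u$ for fixed integer matrices $F_{vu}$. Let $c(A)$ be the rank of $(F_{vu})_{v\notin A,u\in A}$.

Suppose that the coordinates of a vector $s$ are distributed among the nodes and that a linear code is used. Write $L_ks$ for the list of all symbols that relay $k$ finally holds, and let $L=(L_1,\dots,L_M)$. Working over $\mathbb Q$, define
$$\mathcal N_J=\{s:L_ks=0\text{ for all }k\in\mathcal T\setminus J\},\qquad J\subseteq\mathcal T.$$
We abbreviate $\mathcal N_{\{k\}}$ to $\mathcal N_k$.

**Lemma 3.** *For every positive integer $\tau$, there is an integer linear code with $\tau+|\mathcal V|$ rounds with the following property. For every $J\subseteq\mathcal T$ and every coordinate subspace $\mathcal C$, having $a_v$ coordinates at node $v$,*

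$$\dim(\mathcal C\cap\mathcal N_J)\le\max_{A:\,A\cap\mathcal T\subseteq J}\{a(A)-\tau c(A)\}.\tag{16}$$

*Proof.* We use the distinguishability argument of [16]. Work modulo a large prime $p$ that preserves all cut ranks. In each round, every node applies a fresh uniformly random matrix to all that it holds.

Fix $s\in\mathcal C$, and let $A_i$ be the set of nodes holding a nonzero symbol after round $i$. Then $A_0\subseteq A_1\subseteq\cdots$. Given the past, the nodes in $A_i$ emit independent uniform vectors and the other nodes emit zero. Hence $A_{i+1}=A_i$ with probability $p^{-c(A_i)}$.

Every chain is stationary in at least $\tau$ rounds, so it has probability at most $p^{-\tau\min_ic(A_i)}$. The number of vectors $s$ with a given $A_0$ is at most $p^{a(A_0)}\le p^{a(A_i)}$ for every $i$. If $s\in\mathcal N_J$, then every $A_i$ is admissible in (16). The expected size of $\mathcal C\cap\mathcal N_J$ is therefore $O(p^\omega)$, where $\omega$ is the right side of (16) and the constant does not depend on $p$.

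By Markov's inequality, (16) fails with probability $O(1/p)$. For large $p$, one code works for all $J$ and $\mathcal C$. Lifting its coefficients to $\mathbb Z$ cannot decrease any rank. ∎

**Lemma 4 (Kleinbock and Margulis [17]).** *Let $f_1,\dots,f_r$ be linearly independent real polynomials. For almost every real point $\zeta$, there is $c_\zeta>0$ such that*
$$\Big|\sum_jq_jf_j(\zeta)\Big|\ge c_\zeta\|q\|_\infty^{-r+1/2}\qquad\text{for all }q\in\mathbb Z^r\setminus\{0\}.$$

This is the extremality of nondegenerate analytic maps, applied to $(f_2/f_1,\dots,f_r/f_1)$.

**Lemma 5.** *Consider a memoryless multiple access-wiretap channel with independent uniform finite inputs $S=(S_v)$ and outputs $Y,Z$. If*
$$H(S|Y)+I(S;Z)<\delta<\tfrac12\min_vH(S_v),$$
*then the rates $R_v=H(S_v)-2\delta$ are achievable with $I(W;Z^n)\to0$.*

*Proof.* We follow the resolvability approach of [18]. For each value of $W_v$, draw $2^{n\delta}$ independent uniform codewords, and send one of them at random. For every nonempty set $A$ of inputs, $\sum_{v\in A}(R_v+\delta)<I(S_A;Y|S_{A^c})$. All codewords can therefore be decoded.

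The leakage is at most the average divergence between the law of $Z^n$ given the messages and the i.i.d. law. Group the codeword tuples by the set $A$ on which their indices agree with the transmitted tuple. By Jensen's inequality, the expected divergence is at most
$$\mathbb E\log\Big(1+\sum_{A\ne\emptyset}2^{\imath(S_A^n;Z^n)-n\delta}\Big)\le\frac{\log e}{\eta}\sum_{A\ne\emptyset}\Big(\mathbb E\,2^{\eta(\imath(S_A;Z)-\delta)}\Big)^n$$
for $0<\eta\le1$, where $\imath$ denotes information density. Each $\imath(S_A;Z)$ is bounded above and has mean less than $\delta$. For small $\eta$, the right side tends to zero. ∎

We now describe the part of the scheme that is common to both theorems. We may assume $d_\Sigma>0$. From here on, constants in $O(\cdot)$ may depend on the scheme but not on $P$.

*Backhaul.* Delete the links with $\alpha_e=0$, and fix a small $\epsilon>0$. The conditions of either theorem define a rational polyhedron in the variables $(d,\rho,\alpha)$. It contains a rational point $(d',\rho',\alpha')$ with $d'$ arbitrarily close to $d$ and $(1-\epsilon)\alpha'_e<\alpha_e$. We rename $(d',\rho')$ as $(d,\rho)$. Let $m_0$ be a common denominator, let $\tau$ be a large integer, and set
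$$m=\tau m_0,\qquad Q=\lfloor P^{(1-\epsilon)/(2m)}\rfloor.$$

For each channel use, node $v$ has a vector $S_v$ of $md_v$ message symbols and a vector $U_v$ of $m\rho_v$ fresh noise symbols. All symbols are independent and uniform on $[-Q:Q]$. Let $\mathbf s=(S,U)$. Denote its ambient rational vector space by $\mathcal S$, and the subspace of noise coordinates by $\mathcal U$.

Let link $e$ carry $m_0\alpha'_e$ integers per round, so that $\tau c(A)=m\alpha'(A)$, and apply Lemma 3. All integers in the network have magnitude $O(Q)$. Link $e$ thus uses $(1+|\mathcal V|/\tau)(1-\epsilon)\alpha'_e$ d.o.f., which is less than $\alpha_e$ for large $\tau$.

By (2) and (16), $\mathcal N_\emptyset=\{0\}$, so $L$ is injective. Using also (3) or (5), we obtain

$$\dim(\mathcal U\cap\mathcal N_J)\le m(|J|-d_\Sigma).\tag{17}$$

This holds for $|J|=1$ in the setting of Theorem 1, and for all nonempty $J$ in the setting of Theorem 2. Let $\mathcal H$ be a generic rational subspace of $\mathcal U$ of codimension $\min\{m(1-d_\Sigma),\dim\mathcal U\}$. For the same sets $J$,

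$$\dim(\mathcal S/\mathcal H)\le m,\qquad\dim(\mathcal H\cap\mathcal N_J)\le m(|J|-1).\tag{18}$$

In particular, $\mathcal H\cap\mathcal N_k=\{0\}$ for every $k$.

*Last hop.* Relay $k$ sends

$$X_k=\frac{Q^m}{h_k}\langle x_k,L_k\mathbf s\rangle,\qquad x=(x_1,\dots,x_M)=\sum_i\theta_ix^{(i)}.\tag{19}$$

The $\theta_i$ are independent and uniform on $[0,1]$. They are known to everyone and will be fixed later. With no eavesdropper's CSI, the finitely many vectors $x^{(i)}$ have integer entries. With full CSI, their entries are integer polynomials in $\gamma=(g_k/h_k)_{k\in\mathcal T}$, where $\mathbf G=(g_1,\dots,g_M)$. Since $|X_k|=O(Q^{m+1})$, the power constraint holds for large $\tau$ and $P$.

In the two subsections below, we choose the $x^{(i)}$ so that

$$\{s\in\mathcal S:\langle x^{(i)},Ls\rangle\equiv0\text{ for all }i\}=\mathcal H,\tag{20}$$

$$I(S;Z|\mathbf h,\mathbf G,\theta)\le(K+M^2)\log Q+o(\log Q).\tag{21}$$

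Let us check that these two properties suffice. Let $y_1,\dots,y_r$ be integer linear forms that are a basis of the annihilator of $\mathcal H$. By (18), $r\le m$. By (20),
$$Y=Q^m\sum_{j=1}^rf_j\,y_j(\mathbf s)+N_1,$$
where the $f_j$ are polynomials in $\theta$, or in $(\theta,\gamma)$, with rational coefficients. They are linearly independent over $\mathbb Q$, and hence over $\mathbb R$.

Lemma 4 shows that, almost surely, the received constellation has minimum distance at least a positive multiple of $Q^{1/2}$. By dominated convergence, the average error probability in estimating $(y_j(\mathbf s))_j$ tends to zero. These forms determine $S$, because $\mathcal H\subseteq\mathcal U$. By Fano's inequality, the entropy of $S$ given $Y$, $\theta$, and the destination's CSI is $o(\log Q)$.

For every large $P$, some fixed $\theta$ therefore satisfies the hypothesis of Lemma 5 with $\delta=(K+M^2+1)\log Q$. Here the CSI is included in the outputs, and only nodes with $d_v>0$ have inputs. Such a node achieves the secure d.o.f.
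$$(1-\epsilon)\Big(d_v-\frac{2(K+M^2+1)}{m}\Big).$$
Letting $\tau\to\infty$ and then $\epsilon\to0$ gives the desired tuple.

It remains to establish (20) and (21). For a vector $\sigma$ of length $M$, let $D(\sigma)$ be the operator that multiplies the $k$th block by $\sigma_k$, so that $D(\sigma)Ls=(\sigma_kL_ks)_k$.

### A. Proof for the achievability part of Theorem 1

By (2), (4), and (16), we have $\dim\mathcal N_k\le\dim\mathcal U$ for all $k$. Extend scalars to $\mathbb C$ and consider the set
$$\mathcal K=\{s:Ls\in D(\sigma)L\mathcal H\text{ for some }\sigma\in\mathbb C^M\}.$$
Since $L$ is injective, $\mathcal K$ lies in a closed algebraic cone of dimension at most $\dim\mathcal H+M$.

A generic linear subspace of codimension $q$ meets a given algebraic cone of dimension at most $q$ only at zero. Rational subspaces are Zariski dense in the Grassmannian. For large $\tau$, we can therefore choose a rational subspace $\mathcal G\subseteq\mathcal S$ of codimension $\dim\mathcal U+M$ such that, over $\mathbb C$,

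$$\mathcal G\cap\mathcal U=\mathcal G\cap\mathcal K=\mathcal G\cap\mathcal N_k=\{0\},\qquad k\in\mathcal T.\tag{22}$$

Regard $\gamma$ as a vector of indeterminates. Let the $x^{(i)}$ be a basis, over the field $\mathbb Q(\gamma)$, of the annihilator of
$$L\mathcal H+D(\gamma)L\mathcal G,$$
with denominators cleared. Property (20) is then a consequence of the next lemma. It says that hiding $\mathcal G$ from the eavesdropper hides nothing further from the destination.

**Lemma 6.** *If $s\in\mathcal S$ and $Ls\in L\mathcal H+D(\gamma)L\mathcal G$ over $\mathbb Q(\gamma)$, then $s\in\mathcal H$.*

*Proof.* Put $\sigma_k=1/\gamma_k$. By assumption, there are rational functions $a(\sigma)$ and $w(\sigma)$, with values in $\mathcal H$ and $\mathcal G$, such that

$$D(\sigma)L\big(s+a(\sigma)\big)=Lw(\sigma).\tag{23}$$

Consider a point $\sigma\in\mathbb C^M$ with at most one zero coordinate. We claim that the map $(a,w)\mapsto D(\sigma)La-Lw$ is injective on $\mathcal H\times\mathcal G$. Indeed, $D(\sigma)La=Lw$ implies $w\in\mathcal G\cap\mathcal K$, so $w=0$. Then $L_ja=0$ for all but at most one $j$, and (18) gives $a=0$.

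Thus (23) has a unique solution, and by Cramer's rule $a(\sigma)$ is regular at every such point. The remaining points form a set of codimension at least two. A rational function that is not a polynomial has poles along a hypersurface, so $a(\sigma)$ is a polynomial. Uniqueness also gives $a(t\sigma)=a(\sigma)$ for all $t\ne0$. Hence $a(\sigma)$ is a constant $a\in\mathcal H$.

It follows that $D(\sigma)L(s+a)\in L\mathcal G$ for generic $\sigma$, and by linearity for all $\sigma$. Take $\sigma=e_k$, the $k$th unit vector. Then $D(e_k)L(s+a)=Lw_k$, where $w_k\in\mathcal G\cap\mathcal N_k=\{0\}$. So $L_k(s+a)=0$ for every $k$. Since $L$ is injective, $s=-a\in\mathcal H$. ∎

To prove (21), let $z$ be an integer matrix with $\dim\mathcal U+M$ rows and kernel $\mathcal G$. The eavesdropper observes
$$Z=Q^m\langle x,D(\gamma)L\mathbf s\rangle+N_2,$$
which depends on $\mathbf s$ only through $z\mathbf s$. By (22), $z\mathbf s$ and $S$ together determine $U$. Therefore
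$$I(S;Z|\mathbf h,\mathbf G,\theta)\le I(S;z\mathbf s)=H(z\mathbf s)-H(U)\le M\log Q+O(1).$$

For constant gains, Fubini's theorem shows that, for almost every $\gamma$, Lemma 4 applies for almost every $\theta$. Only countably many families of polynomials occur in the construction, so one exceptional null set serves for all of them. ∎

### B. Proof for the achievability part of Theorem 2

Let the $x^{(i)}$ be an integer basis of the annihilator of $L\mathcal H$. Then (20) holds because $L$ is injective. To prove (21), we show that the noise fills all $K$ dimensions at the eavesdropper.

Define
$$\nu_i(s)=\big(\langle x_k^{(i)},L_ks\rangle\big)_{k\in\mathcal T},\qquad\nu(s)=\sum_i\theta_i\nu_i(s).$$
The noiseless output at the eavesdropper is $Z_0(\mathbf s)=Q^m\mathbf G\,\mathrm{diag}(\mathbf h)^{-1}\nu(\mathbf s)$. The following lemma shows that few noise vectors are confined to a small set of transmit directions.

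**Lemma 7.** *For every subspace $F\subseteq\mathbb Q^M$, the space*
$$\mathcal U(F)=\{u\in\mathcal U:\nu_i(u)\in F\text{ for all }i\}$$
*has dimension at most $m\dim F$.*

*Proof.* Let $u\in\mathcal U(F)$ and $\sigma\perp F$. Then $\langle x^{(i)},D(\sigma)Lu\rangle=\langle\sigma,\nu_i(u)\rangle=0$ for all $i$. Hence

$$D(\sigma)Lu=La\quad\text{for a unique }a\in\mathcal H\cap\mathcal N_{\operatorname{supp}\sigma}.\tag{24}$$

Let $J$ be the set of coordinates that do not vanish identically on $F$. For $k\notin J$, taking $\sigma=e_k$ in (24) and using (18) gives $L_ku=0$. Thus $\mathcal U(F)\subseteq\mathcal N_J$. If $F=\mathbb Q^J$, the claim follows from (17), or from the injectivity of $L$ when $J=\emptyset$.

Otherwise, we use induction on $\dim F$. Choose a nonzero $\sigma\perp F$ with minimal support $I\subseteq J$. By minimality, the projection of $F$ onto $\mathbb Q^I$ has dimension $|I|-1$, which is positive because $I\subseteq J$. So the subspace $F'$ of vectors in $F$ that vanish on $I$ has dimension $\dim F-(|I|-1)<\dim F$.

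By (18), the linear map $u\mapsto a$ in (24) has rank at most $m(|I|-1)$. On its kernel, $L_ku=0$ for all $k\in I$, so the kernel lies in $\mathcal U(F')$. Therefore
$$\dim\mathcal U(F)\le m(|I|-1)+m\dim F'=m\dim F.\qquad∎$$

Let $\Upsilon$ be the number of integer vectors $u\in\mathcal U$ with $\|u\|_\infty\le2Q$ and $\|Z_0(u)\|_\infty\le1$. We bound its mean over $(\theta,\mathbf h,\mathbf G)$.

Fix such an integer vector $u$ with $\|u\|_\infty\le 2Q$. Let $F$ be the span of the $\nu_i(u)$, and put $j=\min\{\dim F,K\}$. The integer matrix with columns $\nu_i(u)$ has a $j\times j$ minor of magnitude at least one. Conditioning on all but the corresponding $j$ coordinates of $\theta$ gives
$$\Pr(\|\nu(u)\|_\infty\le t)\le(2t)^j.$$
Apply (12), and split the range of $\|\nu(u)\|_\infty$ into $[0,Q^{-m}]$, the dyadic intervals between $Q^{-m}$ and $1$, and $(1,\infty)$. Each part contributes $O(Q^{-mj})$, so
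$$\Pr(\|Z_0(u)\|_\infty\le1)=O(Q^{-mj}\log Q).$$

By Lemma 7 and $\dim\mathcal U=mK$, at most $(4Q+1)^{mj}$ vectors $u$ have a given span $F$. Each span is generated by at most $M$ integer vectors with entries $O(Q)$, so there are $O(Q^{M^2})$ spans. We conclude that
$$\mathbb E\Upsilon=O(Q^{M^2}\log Q).$$

Now condition all information quantities on $(\theta,\mathbf h,\mathbf G)$. Given $S$ and $\lfloor Z_0(\mathbf s)\rfloor$, the vector $U$ has at most $\Upsilon$ possible values. Also, $H(\lfloor Z_0(\mathbf s)\rfloor\,|\,Z)=O(1)$. Jensen's inequality gives
$$H(U|S,Z)\le M^2\log Q+o(\log Q).$$
Finally, $I(S,U;Z)\le K(m+1)\log Q+O(1)$ and $H(U)\ge Km\log Q$. Hence
$$I(S;Z)=I(S,U;Z)-H(U)+H(U|S,Z)\le(K+M^2)\log Q+o(\log Q),$$
which is (21). ∎

## VI. Generalization to a Wireless Backhaul

We now replace the noiseless links by a full-duplex Gaussian network on the same graph. Node $v$ receives
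$$Y'_v(i)=\sum_{u:(u,v)\in\mathcal E}f_{vu}X'_u(i)+N'_v(i),\qquad i=1,\dots,\lfloor\kappa n\rfloor,$$
where $\kappa>0$ is fixed and the noises are independent standard Gaussian variables. Each input depends on the node's message, randomness, and past receptions, and has average power at most $P$. The gains $f_{vu}$ are constant and known to all nodes. This network operates before the last hop, in a band that neither the destination nor the eavesdropper hears. Let $\mathbf F_A=(f_{vu})_{v\notin A,u\in A}$, with zeros for absent edges.

**Theorem 3.** *For almost all gains $(f_{vu})_{(u,v)\in\mathcal E}$, Theorems 1 and 2 hold for this backhaul with $\alpha(A)=\kappa\operatorname{rank}\mathbf F_A$.*

For example, let one source broadcast to two relays, with $\kappa=K=1$. The secure d.o.f. is then $1$ with full CSI and $2/3$ with no eavesdropper's CSI.

### A. Converse

Section IV used the backhaul only through (11) and the fact that $\bar X$ is a function of $(W,\Theta)$ and the CSI. To restore both properties, we realize each Gaussian noise by a dithered quantizer with a random step, as in [19].

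Let $\Delta$ be twice the norm of a standard Gaussian vector in $\mathbb R^3$, and let $\zeta$ be independent and uniform on $[0,1]$. For a noiseless received value $y$, output $\Delta(I-\zeta)$, where $I$ is the integer nearest to $y/\Delta+\zeta$. Given $\Delta$, the error is uniform on $[-\Delta/2,\Delta/2]$. It is therefore standard Gaussian for every $y$. Use a fresh pair $(\Delta,\zeta)$ for each reception at node $v$, and include these pairs in $\Theta_v$. The joint law of all messages and signals is unchanged, and the required functional dependence holds.

Given $(W_B,\Theta_B)$, the integers $I$ at the nodes of $B$ determine $\bar X_B$. At time $i$, the earlier integers determine the backhaul inputs of $B$. If $\lfloor\mathbf F_AX'_A(i)\rfloor$ is also given, each new integer has at most $2+1/\Delta$ possible values, and $\mathbb E\log(2+1/\Delta)<\infty$. Moreover,
$$H\big(\lfloor\mathbf F_AX'_A(i)\rfloor\big)\le\tfrac12\operatorname{rank}\mathbf F_A\cdot\log\big(1+\mathbb E\|X'_A(i)\|^2\big)+O(1),$$
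because the coordinates belonging to a row basis determine the others up to $O(1)$ values. Summing over $i$ and using concavity proves (11). ∎

### B. Achievability

It suffices to emulate the integer network used in Section V. We do so by the monomial alignment that Niesen and Whiting used for compute-and-forward [20].

Fix a large integer $q$, and put $r_0=q^{|\mathcal E|}$ and $r_1=(q+1)^{|\mathcal E|}$. Define an integer network $\mathcal I$ by treating the gains as indeterminates. Node $u$ emits the $r_0$ coefficients of a polynomial $\xi_u$ of degree less than $q$ in each gain. Node $v$ receives the at most $r_1$ coefficients of $\sum_uf_{vu}\xi_u$. The map across a cut $A$ is injective on the emissions of any set of nodes whose columns in $\mathbf F_A$ are independent over $\mathbb Q(f)$. Hence its rank is at least $r_0\operatorname{rank}\mathbf F_A$.

To emulate $\mathcal I$, choose a prime $p$ such that $p^{r_1+1}$ lies between two small constant multiples of $\sqrt P$. Node $u$ sends $p^{r_1}\xi_u(f)$, with coefficients in $[0:p-1]$. By Lemma 4, for almost all gains the received constellations have minimum distance at least a constant times $p^{1/2}$. A node thus recovers its coefficients unless its noise is of that order.

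Let all nodes encode each coefficient stream with the same linear code over $\mathbb F_p$, of rate $1-\epsilon/2$ and relative distance at least $\epsilon/4$. Such codes exist for large $p$ by the Gilbert–Varshamov bound. Modulo $p$, every received stream is a sum of codewords. For large $P$, the outputs of $\mathcal I$ are therefore obtained modulo $p$ with an error probability exponentially small in $n$.

The integers of Section V have magnitude $O(Q)$. We pack those belonging to the same round of parallel executions into one residue, as signed digits in a base of order $Q$ that is large enough to avoid carries. For large $P$ and $n$, this provides at least
$$\kappa\Big(1-\frac\epsilon2\Big)\Big(\frac{m}{(1-\epsilon)(r_1+1)}-2\Big)$$
uses of $\mathcal I$ per use of the last hop.

In Section V, take the rational point in the variables $(d,\rho,\kappa)$, with last coordinate $\kappa'$. Choose $m_0$ so that $m_0\kappa'/r_0$ is also an integer, and let one round consist of that many uses of $\mathcal I$. Then $\tau c(A)\ge m\kappa'\operatorname{rank}\mathbf F_A$, as required. The scheme needs $(1+|\mathcal V|/\tau)m\kappa'/r_0$ uses of $\mathcal I$. This is less than the number available if $\kappa'$ is close to $\kappa$, $q$ is large, and then $\tau$ is large.

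Finally, let each node clip its decoded integers to their prescribed range. Let $\Xi$ be the difference between the actual and the intended symbols at the relays. It takes exponentially many values and is nonzero with exponentially small probability, so $H(\Xi)\to0$. The actual $Z^n$ is a function of the intended output, $\Xi$, and the CSI. Both the error probability and the leakage therefore increase by a vanishing amount. ∎

## VII. Conclusion

We determined the secure d.o.f. region for an arbitrary backhaul followed by a wiretapped Gaussian multiple access hop with single-antenna relays and destination. The results cover a single-antenna eavesdropper with known CSI and a multi-antenna eavesdropper with unknown fast-fading CSI. In both cases the backhaul matters only through its cut function. Once the noise rates are chosen, generic linear mixing inside the network is optimal in d.o.f.

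Our results do not cover a multi-antenna destination, a multi-antenna eavesdropper with known CSI, or wiretapped backhaul links. The converse with no eavesdropper's CSI relies on fast fading, and we have not proved it for constant gains, a case also raised in [8].
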